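# Conditional Optimal Transport Flows on Function Spaces in Polynomial Time at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional optimal transport (COT) flow matching aims to learn, from joint samples, the geodesic from a prior to the posteriors of a Bayesian inverse problem. We determine how well this can be done when the unknown and the observation are both functions. Suppose the Gaussian prior and noise have eigenvalues of order $i^{-\alpha}$ and $j^{-\beta}$, and the unknown forward map is bounded and analytic. Put $a=\min(\alpha,\beta)$. We give a simulation-free algorithm that uses $n$ samples and $O(n^{5/2})$ operations. On bounded sets of observations, it recovers the COT map and velocity field with mean squared error $n^{-a/(a+1)+o(1)}$. No estimator of the posterior attains a better exponent in the conditional Wasserstein distance. We assume neither log-concavity nor any regularity of the transport map. In contrast, every minibatch coupling needs a batch size exponential in a power of the inverse accuracy to approximate the same field.

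## 1 Introduction

In many inverse problems one can simulate pairs $(y,u)$ of observations and unknowns, and one wishes to sample the posterior $\nu^y$ for new observations without further simulation. Conditional optimal transport singles out a canonical sampler, the optimal map from the prior to $\nu^y$. Kerrigan, Migliorini and Smyth (2024) developed the dynamical theory of this map on Hilbert spaces. They showed that it is generated by a triangular velocity field with straight trajectories, and proposed to learn this field by flow matching on sample-based couplings.

That work leaves open whether the field can be learned with a feasible amount of data and computation. In infinite dimensions there is reason for doubt. Empirical measures converge at logarithmic rates (Lei, 2020), and the minimax rate for bi-Lipschitz optimal maps is logarithmic as well (Ponnoprat and Imaizumi, 2025). Posteriors may also be multimodal.

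We show that for analytic inverse problems both obstacles can be overcome. Our contributions are the following.

1. In Section 5, we reduce COT to likelihood estimation. Any estimate of the unnormalized likelihood with $L^2$ error $\delta$ can be converted, in time polynomial in $1/\epsilon$, into the optimal velocity field with error $\delta+\epsilon$, up to logarithms. The solver is a clipped gradient iteration whose contraction factor does not depend on the dimension. Section 4 collects the estimates it needs.
2. In Section 6, we find the minimax exponent for learning the COT flow from joint samples and attain it in $O(n^{5/2})$ operations. The lower bound holds for all posterior estimators. Thus neither optimality of the transport nor computational efficiency costs anything in the exponent.
3. Also in Section 6, we show that couplings on minibatches of size $b$ leave a squared velocity error of order at least $(\log b)^{1-\alpha}$, even with unlimited data.

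## 2 Related Work

**Conditional Optimal Transport.** The static theory on function spaces is due to Hosseini et al. (2023), and the dynamical theory to Kerrigan et al. (2024); see also Chemseddine et al. (2024). Baptista et al. (2024) and Al-Jarrah et al. (2025) study the statistical estimation of conditional Brenier maps. Boïté et al. (2026) analyze the coupling induced by minibatches. The survey of Baptista et al. (2026) describes the infinite-dimensional theory as largely open.

**Estimation and Computation of Transport Maps.** Hütter and Rigollet (2021) found minimax rates for smooth maps in finite dimensions. Vacher et al. (2021) used smoothness to obtain dimension-free computational exponents, with dimension-dependent constants. Closest to our work, Ponnoprat and Imaizumi (2025) obtain polynomial minimax rates in infinite dimensions, with an estimator fitted by a convex program. They assume coordinatewise smoothness of the unknown map, on a bounded Hilbert cube that excludes Gaussian measures. Jin et al. (2026) work on Gaussian spaces, but with paired inputs and outputs of the map. Zech and Marzouk (2021) prove algebraic approximation rates for Knothe–Rosenblatt maps on infinite cubes. Our hypotheses concern only the inverse problem, and we bound both error and running time.

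**Techniques.** Fitting a convex potential by maximum likelihood appears in Huang et al. (2021) and Wang et al. (2023). The Gaussian form of the Monge–Ampère equation goes back to Feyel and Üstünel (2004). Weighted Hermite identities are used by Bachmayr et al. (2017), and algebraic regression rates for holomorphic operators appear in Reinhardt et al. (2024).

Dimension-free bounds on the displacement and Lipschitz constant of Brenier maps are known (Colombo et al., 2017; Khudiakova et al., 2025; Gwóźdź, 2026). We reprove the versions we need, using Pogorelov's method for the Lipschitz bound. Our third-order estimate rests on Calabi's computation in the form given by Klartag and Kolesnikov (2016).

## 3 Background and Notation

Let $U$ be a separable Hilbert space with prior $\gamma=\mathcal N(0,Q^{-1})$. We use coordinates $u_i$ in an eigenbasis of $Q^{-1}$, whose eigenvalues satisfy
$$1\ge\lambda_1\ge\lambda_2\ge\cdots,\qquad \lambda_i\asymp i^{-\alpha},\qquad \alpha>1 .$$
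The bound $\lambda_1\le1$ only fixes the scale. We write $|\cdot|$ for Hilbert norms and for Hilbert–Schmidt norms of tensors, and $\|\cdot\|$ for the $L^2(\gamma)$ norm. Set $|h|_Q=|Q^{1/2}h|\ge|h|$. For a finitely supported multi-index $\kappa$, let $H_\kappa$ be the normalized Hermite polynomial in the variables $u_i/\sqrt{\lambda_i}$. The Hermite coefficients of a function $F$ are $F_\kappa$.

**Definition 1 (Analytic Maps).** For $M\ge1$, a smooth Hilbert-valued map $F$ on $U$ is *$M$-analytic* if $|D^kF(u)|\le M^{k+1}k!$ for all $u$ and all $k\ge0$.

Consider a posterior $\nu\propto f\gamma$ with likelihood $f=e^{-\Phi}$. Let $T$ be the optimal map from $\gamma$ to $\nu$ for the cost $|u-u'|^2$. It is unique (Ambrosio et al., 2008, Theorem 6.2.10). The geodesic and its velocity are given by
$$T_t=(1-t)I+tT,\qquad \nu_t=(T_t)_\#\gamma,\qquad v_t\circ T_t=T-I .$$
In particular $T=I+v_0$. When $\nu=\nu^y$ depends on an observation, $(0,v_t(y,u))$ is the triangular COT field of Kerrigan et al. (2024).

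We count real arithmetic operations, elementary functions and scalar Gaussian draws at unit cost, and an $N\times N$ eigendecomposition at cost $O(N^3)$. Constants $c,C>0$ may depend on the fixed parameters of the problem, but never on a discretization dimension.

## 4 Sparsity of the Transport Potential

Fix an $M$-analytic $\Phi$. We work with the map from the posterior to the prior, because its negative log-likelihood is convex in the potential.

First restrict the problem to the first $d$ coordinates, and write this map as $S=I+\nabla\psi$. Define
$$\mathcal L\psi=\Delta\psi-\langle Qu,\nabla\psi\rangle,\qquad \mathcal D\psi=(Q^{1/2}\nabla\psi,\,D^2\psi),$$
$$\mathcal H(p,X)=\tfrac12|p|^2+\operatorname{tr}X-\log\det(I+X).$$
For $0\le s\le1$, put $S_s=I+s\nabla\psi$. A change of variables gives
$$\frac{d\,(S_s^{-1})_\#\gamma}{d\gamma}=\exp\big(s\mathcal L\psi-\mathcal H(s\mathcal D\psi)\big).\tag{1}$$
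At $s=1$ the left side is $d\nu/d\gamma$.

**Proposition 1 (Bounds on the Potential).** *There is $K\ge1$, depending only on $M$, such that for every $d$:*

*(a) $K^{-1}I\preceq I+D^2\psi\preceq KI$;*

*(b) $\mathcal D\psi$ and $\mathcal L\psi$ are $K$-analytic.*

These bounds allow us to remove the discretization.

**Lemma 1 (Passage to Function Space).** *The field $v_t$ has a Lipschitz version on $U$ with $|v_t|_Q\le K$, and $\nu_t\le C\gamma$. Along a subsequence of dimensions, the fields of the restricted problems converge pointwise to $v_t$.*

They also imply that few Hermite coefficients matter. For $\epsilon\in(0,1)$ and $K\ge1$, put $\ell=\lceil\log(1/\epsilon)\rceil$ and $w_i=K^2\ell\lambda_i$. Call the index $i$ *high* if $w_i\le e^{-2}$, and define
$$\Lambda(\epsilon,K)=\Big\{\kappa:\ |\kappa|\le\ell^3,\ \prod_{i\text{ high}}w_i^{\kappa_i}\ge\epsilon^2\Big\},\qquad \|F\|_K^2=\sum_{k\ge0}\frac{\|D^kF\|^2}{(K^kk!)^2}.$$
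An $M$-analytic map satisfies $\|F\|_{2M}\le2M$.

**Lemma 2 (Sparse Hermite Expansions).** *With constants independent of $\epsilon$ and $F$:*

*(a) $\sum_\kappa e^{c\sqrt{|\kappa|}}|F_\kappa|^2\le C\|F\|_K^2$;*

*(b) $\sum_{\kappa\notin\Lambda(\epsilon,K)}|F_\kappa|^2\le C\epsilon^2\|F\|_K^2$;*

*(c) $|\Lambda(\epsilon,K)|\le C_q\,\epsilon^{-2q}$ for every $q>1/\alpha$.*

## 5 A Polynomial-Time Solver

Suppose we have an estimate $\hat f$ of $f=e^{-\Phi}$ that depends on finitely many coordinates. It need not be smooth. We truncate its values to $[0,e^M]$, which can only reduce its error.

**Parametrization.** Take $K$ from Proposition 1. Let $\Lambda=\Lambda(\epsilon,2K)\setminus\{0\}$ and $N=|\Lambda|$. With $q_\kappa=\sum_i\kappa_i/\lambda_i$, set
$$\psi_\theta=\sum_{\kappa\in\Lambda}\frac{\theta_\kappa}{q_\kappa}H_\kappa,\qquad E_\kappa=\frac{\mathcal DH_\kappa}{q_\kappa}.$$
We have $\mathcal LH_\kappa=-q_\kappa H_\kappa$. Gaussian integration by parts gives $\|\mathcal D\psi\|=\|\mathcal L\psi\|$, so the $E_\kappa$ are orthonormal.

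By (1), the negative log-likelihood is proportional to
$$\int\big[-\mathcal L\psi_\theta+\mathcal H(\mathcal D\psi_\theta)\big]f\,d\gamma .$$
This loss is convex in $\theta$. It is well conditioned as long as $\mathcal D\psi_\theta$ takes values in
$$\mathcal K=\{(p,X):\ |(p,X)|\le K,\ I+X\succeq K^{-1}I\}.$$

**Clipped Gradient Iteration.** A nonlinear polynomial cannot satisfy this constraint everywhere. We therefore clip its values and leave its coefficients unconstrained. Let $\Pi$ first raise all eigenvalues of $X$ below $K^{-1}-1$ to that level, and then project $(p,X)$ radially onto the ball of radius $K$.

Start from $\theta=0$ and repeat the following step $\ell^2$ times. Draw $m=\lceil (N+1)\epsilon^{-2}\rceil$ fresh points $u^i\sim\gamma$, write $\bar z=\Pi(\mathcal D\psi_\theta)$, and set
$$\theta_\kappa\leftarrow\frac1m\sum_{i=1}^m\Big[\big\langle\bar z-\tau\hat f\,\nabla\mathcal H(\bar z),E_\kappa\big\rangle-\tau\hat fH_\kappa\Big](u^i),\qquad \tau=e^{-M}K^{-2}.\tag{2}$$
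Without clipping, and with $\hat f=f$, the expectation of (2) is a gradient step on the loss. The step requires no ODE solve, no inner maximization and no normalizing constant.

**Evaluating the Velocity.** The exact field is $v_t=-\nabla\psi\circ S_{1-t}^{-1}$. Given $(t,x)$, put $J=\ell^2$, $s_j=(1-t)\min(j/J,1)$ and $x_0=x$. Compute
$$x_{j+1}=x_j-K^{-1}\big(x_j+s_j\nabla\psi_\theta(x_j)-x\big),\qquad 0\le j<2J.\tag{3}$$
Let $\hat v_t(x)$ be the projection of $-\nabla\psi_\theta(x_{2J})$ onto the ball of radius $K$ in $U$.

**Theorem 1 (From Likelihoods to Optimal Flows).** *Let $\Phi$ be $M$-analytic and $\epsilon\in(0,1/2)$. For every $t\in[0,1]$,*
$$\mathbb E\,\|\hat v_t-v_t\|^2\le C\log^5(1/\epsilon)\,\big(\|\hat f-f\|^2+\epsilon^2\big).$$
*The same bound holds for the velocity error in $L^2(\nu_t)$. Computing $\theta$ takes at most $\epsilon^{-2-2/\alpha-o(1)}$ evaluations of $\hat f$ at prior draws and $\epsilon^{-2-8/\alpha-o(1)}$ further operations. Each evaluation of $\hat v_t$ then takes at most $\epsilon^{-2/\alpha-o(1)}$ operations.*

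The error in $\hat f$ is not amplified by any power of $N$, which is what will preserve the statistical exponent. This requires care in (3), since the fitted potential need not be convex and is accurate only on average.

## 6 Learning COT Flows from Joint Samples

Fix $\beta>1$, and let $Y$ be the space of sequences with $|y|_Y^2=\sum_jj^{-\beta}y_j^2<\infty$. We observe $n$ independent pairs from the model
$$u\sim\gamma,\qquad y=g(u)+\zeta,\qquad \zeta_j\text{ i.i.d. }\mathcal N(0,1).$$
This is Gaussian noise on $Y$ with eigenvalues $j^{-\beta}$, written in whitened coordinates. Denote the laws of $\zeta$ and $y$ by $\gamma_Y$ and $\mu$.

The forward map $g$ is unknown. It lies in the class $\mathcal G$ of maps for which $(j^{\beta/2}g_j)_j:U\to\ell^2$ is $M$-analytic. Fix $R>0$, and put
$$Y_R=\{|y|_Y\le R\},\qquad a=\min(\alpha,\beta).$$
Problems with finitely many observations are included by taking $g_j=0$ for large $j$ and $\beta=\alpha$.

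**The Estimator.** Set $\epsilon^2=n^{-a/(a+1)}$ and $\epsilon_j=j^{\beta/2}\epsilon$. For $\epsilon_j<1$ and $\kappa\in\Lambda(\epsilon_j,2M)$, compute from the data
$$\hat g_{j,\kappa}=\frac1n\sum_{i=1}^ny^i_jH_\kappa(u^i).$$
Let $\hat g(u)$ be the resulting polynomial, projected onto the ball of radius $M$ in $\ell^2$. The data can now be discarded. For an observation $y$, run the solver with accuracy $\epsilon$ on
$$\hat f(y,u)=\exp\big(\langle y,\hat g(u)\rangle-\tfrac12|\hat g(u)|^2\big),$$
where the pairing and norm are those of $\ell^2$. The solver uses the analyticity constant $M'=M'(M,R)$ of Appendix C.1. Put $\hat T(y,u)=u+\hat v_0(y,u)$.

**Theorem 2 (Efficient Learning of the COT Flow).** *Uniformly over $g\in\mathcal G$ and $t\in[0,1]$,*
$$\mathbb E\int_{Y_R}\Big(\|\hat T(y,\cdot)-T(y,\cdot)\|^2+\|\hat v_t(y,\cdot)-v_t(y,\cdot)\|^2_{L^2(\nu_t^y)}\Big)d\mu(y)\le n^{-\frac a{a+1}+o(1)}.$$
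*Processing the data and an observation takes $O(n^{5/2})$ operations. Each subsequent evaluation of $\hat v_t$ takes $O(\sqrt n)$ operations.*

Since $W_2(\hat T(y,\cdot)_\#\gamma,\nu^y)\le\|\hat T(y,\cdot)-T(y,\cdot)\|$, the next result shows that this exponent is optimal.

**Theorem 3 (Minimax Lower Bound).** *With the infimum over all estimators $(\hat\nu^y)$ based on $n$ joint samples,*
$$\inf_{\hat\nu}\ \sup_{g\in\mathcal G}\ \mathbb E\int_{Y_R}W_2^2(\hat\nu^y,\nu^y)\,d\mu(y)\ge n^{-\frac a{a+1}-o(1)}.$$
*The lower bound $n^{-\alpha/(\alpha+1)-o(1)}$ already holds for a scalar observation.*

**Comparison with Minibatch Couplings.** Draw $b$ points from $\mu\otimes\gamma$ and, independently, $b$ points from the joint law. Couple the two empirical measures by any rule, and sample $(y_0,u_0,y_1,u_1)$ from this coupling. Let $(y_t,u_t)$ be the linear interpolant. With unlimited data and no smoothing noise, flow matching returns the $U$-velocity
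$$\bar v_t(y_t,u_t)=\mathbb E[u_1-u_0\mid y_t,u_t].$$
This covers the weighted cost of Kerrigan et al. (2024) for every choice of weight.

**Proposition 2 (Minibatches Must Be Exponentially Large).** *Let $g\in\mathcal G$ and suppose $\mu(Y_R)\ge3/4$. For every coupling rule and every $t\in[0,1/4]$,*
$$\mathbb E\big[\mathbf 1_{\{y_t\in Y_R\}}\,|\bar v_t-v_t|^2(y_t,u_t)\big]\ge c\,(\log 2b)^{1-\alpha}.$$

Squared error $\epsilon^2$ thus requires $2b\ge\exp(c\epsilon^{-2/(\alpha-1)})$. This bound concerns the geodesic. It does not say that the fully integrated minibatch flow is a poor sampler.

**Example: Darcy Flow.** Let $\Omega\subset\mathbb R^2$ be smooth and bounded, and let $U=H^s(\Omega)$ with $s>1$. Given $k_0>0$ and $h\in H^{-1}$, let $\rho(u)\in H_0^1$ solve
$$-\operatorname{div}\big((k_0+e^u)\nabla\rho\big)=h.$$
Let $g(u)$ consist of finitely many local averages of $\rho(u)$.

On the complex tube $\|\operatorname{Im}u\|_\infty<1$, the coefficient has real part at least $k_0$. By Lax–Milgram, $g$ is bounded and holomorphic there. Cauchy's estimate bounds the multilinear norm of $D^kg$ on $C(\bar\Omega)$ by $Ck^k$.

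Let $w_1,\dots,w_k$ be independent Gaussian fields with Cameron–Martin space $H^s$. They are continuous because $s>1$, and
$$|D^kg|^2=\mathbb E\big|D^kg[w_1,\dots,w_k]\big|^2\le C^2k^{2k}\big(\mathbb E\|w_1\|_\infty^2\big)^k.$$
Hence $g\in\mathcal G$ for some $M$. A Matérn-$3/2$ prior has $\alpha=5/2-s$ for $1<s<3/2$, so the exponent in Theorem 2 approaches $3/5$ as $s\downarrow1$.

## 7 Conclusion

For analytic inverse problems with Gaussian priors, the COT geodesic on function space can be learned in polynomial time, with the best exponent available to any posterior estimator. Minibatch couplings need exponential batch sizes for the same task. Theorem 1 does not use the noise model, so it can also be combined with other likelihood-ratio estimators.

**Limitations.** Our constants grow rapidly with $M$ and $R$, and we make no claim about practical performance. The error is measured on bounded sets of observations. Simulation cost is amortized, but the solver is run for each observation, and its output is not certified to be monotone. The Darcy example uses a permeability floor, local averages and the $H^s$ cost. The purely log-normal problem with the $L^2$ cost is not covered.

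## A Proofs: Section 4

### A.1 Proof of Proposition 1

In this proof $c,C$ depend only on $M$. Constants $C_*$ may also depend on $d$ and $Q$. They are used only to justify maximum principles and semigroup formulas.

Steps one to three treat both directions of transport. Let
$$V=\tfrac12\langle Qu,u\rangle+\Phi_0,\qquad W=\tfrac12\langle Qu,u\rangle+\Phi_1,$$
where $(\Phi_0,\Phi_1)$ is $(\Phi,0)$ or $(0,\Phi)$. Let $S=\nabla\varphi$ be the Brenier map between the normalized measures $e^{-V}$ and $e^{-W}$. A Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). Put
$$\xi=S-u,\qquad A=D^2\varphi,\qquad B=A^{-1},\qquad L=\operatorname{tr}(BD^2\,\cdot)-\langle\nabla W(S),\nabla\,\cdot\rangle.$$
Differentiating $\log\det A=W(S)-V+\text{const}$ gives $Lw=e^V\operatorname{div}(e^{-V}B\nabla w)$ and
$$LS=-\nabla V,\qquad L\xi=Q\xi+\nabla\Phi_1(S)-\nabla\Phi_0,\qquad LA=G+A\,D^2W(S)\,A-D^2V,\tag{4}$$
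where $G_{ij}=\operatorname{tr}(B\,\partial_iA\,B\,\partial_jA)$.

We use the following maximum principle. Suppose $\Upsilon\to\infty$ at infinity, $L\Upsilon$ is bounded above, $w=o(\Upsilon)$, and $Lw\ge cw-C$. Then $w\le C/c$. To see this, evaluate at a maximum of $w-\delta\Upsilon$ and let $\delta\to0$.

**Step one: the displacement.** Take $\Upsilon=\langle u,S\rangle=\varphi(u)+\varphi^*(S)$. Both $\varphi$ and $\varphi^*$ are finite everywhere, hence both are superlinear. Thus $|u|+|S|=o(\Upsilon)$. Moreover,
$$L\Upsilon=2d-\langle\nabla W(S),S\rangle-\langle\nabla V,u\rangle\le C_*.$$
The function $w=(1+|\xi|_Q^2)^{1/2}$ is a convex function of $\xi$. Hence (4) gives
$$Lw\ge\frac{|Q\xi|^2-C|Q\xi|}{w}\ge\frac w2-C.$$
It follows that $|\xi|_Q\le C$.

**Step two: growth of the Hessian.** Suppose coordinates are rotated so that $A$ is diagonal at a given point, with entries $a_1\ge a_2\ge\cdots$. At that point, (4) gives
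$$L\log\varphi_{11}\ge\sum_{i\ge2}\frac{\varphi_{11i}^2}{a_1^2a_i}+a_1W_{11}(S)-\frac{V_{11}}{a_1}.\tag{5}$$

Fix $u_0$ and put $\varrho=1+|u_0|$. Let $\tilde\varphi$ be $\varphi$ minus its tangent plane at $u_0$, and let $\chi=1-\tilde\varphi$. By step one, $|u-u_0|$ and $|\nabla\tilde\varphi|$ are at most $C$ on $\{\chi>0\}$. Over this set and unit vectors $e$, maximize
$$\log\chi+\log\varphi_{ee}+\tfrac\sigma2|\nabla\tilde\varphi|^2,\qquad \sigma=1+\sup\|D^2W\|_{\rm op}.$$
At the maximum we may take $A$ diagonal and $e=e_1$. The first-order condition is $\varphi_{11i}/a_1=\tilde\varphi_i(1/\chi-\sigma a_i)$, so
$$\frac{\varphi_{11i}^2}{a_1^2a_i}-\frac{\tilde\varphi_i^2}{a_i\chi^2}\ge-\frac{2\sigma\tilde\varphi_i^2}{\chi}.$$
We also have
$$L\log\chi\ge-\frac{C_*\varrho}{\chi}-\sum_i\frac{\tilde\varphi_i^2}{a_i\chi^2},\qquad \tfrac12L|\nabla\tilde\varphi|^2\ge a_1-C_*\varrho.$$
Together with (5), these give $0\ge a_1-C_*\varrho/\chi-C_*/(a_1\chi^2)$. Thus $a_1\chi\le C_*\varrho$ at the maximum, and so $\|A(u_0)\|_{\rm op}\le C_*(1+|u_0|)$.

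**Step three: part (a).** Let $m_2$ bound the operator norms of $D^2\Phi_0$ and $D^2\Phi_1$. By step two,
$$\log\varphi_{ee}+(m_2+1)|\xi|^2-\delta\Upsilon$$
attains its maximum over $u$ and unit $e$. Suppose $a_1\ge1$ there. The $Q$-terms in (5) contribute $Q_{11}(a_1-1/a_1)\ge0$, so $L\log\varphi_{11}\ge-2m_2a_1$. Also,
$$L|\xi|^2=2\operatorname{tr}(A+B-2I)+2\langle\xi,L\xi\rangle\ge2a_1-C,$$
because $A+B-2I\succeq0$. Hence $a_1\le C+\delta C_*$ at the maximum.

Since $\xi$ is bounded, letting $\delta\to0$ gives $A\preceq CI$ everywhere. The same bound for the reverse transport gives $A\succeq cI$.

From now on $(\Phi_0,\Phi_1)=(\Phi,0)$, so that $\xi=\nabla\psi$.

**Step four: growth of higher derivatives.** On the unit ball, the function $\hat\varphi(x)=\varrho^2\tilde\varphi(u_0+x/\varrho)$ solves
$$\log\det D^2\hat\varphi=W\big(S(u_0)+\nabla\hat\varphi/\varrho\big)-V(u_0+x/\varrho)+\text{const}.$$
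This equation is concave, and uniformly elliptic by step three. Its right side, as a function of $(x,\nabla\hat\varphi)$, has derivatives bounded independently of $u_0$. The interior Evans–Krylov and Schauder estimates (Caffarelli and Cabré, 1995, Chapters 6 and 8) therefore show that every derivative of $\varphi$ has polynomial growth.

The drift of $L$ is $-Qu$ plus a bounded field. Hence $\Upsilon_k=(1+|u|^2)^k$ satisfies $L\Upsilon_k\le C_{*,k}-\Upsilon_k$ for $k\ge1$. The maximum principle thus applies to all functions of polynomial growth. Moreover, the semigroup $P_t$ of $L$ satisfies $\sup_tP_t\Upsilon_k(u)<\infty$.

**Step five: third derivatives.** Work in a frame orthonormal for the metric $A$. Let $\mathsf c$ be the tensor $D^3\varphi$ in this frame, and put $\mathsf g_{ij}=\sum_{k,l}\mathsf c_{ikl}\mathsf c_{jkl}$. Contracting Lemma 3.3 of Klartag and Kolesnikov (2016) with $\mathsf c$, and dropping $|\nabla\mathsf c|^2$, gives
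$$\tfrac12L|\mathsf c|^2\ge-\langle\mathsf c,\Phi'''\rangle+\tfrac32\operatorname{tr}\big(\mathsf g(V''+W'')\big)+\tfrac34|\mathsf g|^2-\tfrac12\sum\mathsf c_{ijk}\mathsf c_{ilm}\mathsf c_{jmn}\mathsf c_{knl}.$$
Here $\Phi'''$ is $D^3\Phi$ in the frame, $V''=A^{-1/2}(Q+D^2\Phi)A^{-1/2}$, and $W''=A^{1/2}QA^{1/2}$.

The last sum is the inner product of the four-tensor $\sum_i\mathsf c_{ijk}\mathsf c_{ilm}$ with a permutation of itself. It is therefore at most $|\mathsf g|^2$. Since $Q\succeq I$ and $A+B\succeq2I$, we obtain
$$\tfrac12L|\mathsf c|^2\ge3|\mathsf c|^2+\tfrac14|\mathsf g|^2-C|\mathsf g|-C|\mathsf c|\ge2|\mathsf c|^2-C.$$
Thus $|D^3\psi|\le C$ and $|G|\le C$.

**Step six: the weighted Hessian.** Put $X=D^2\psi$, $Z=AQA-Q$ and $w=\operatorname{tr}(Q(A+B-2I))$. We have $LB\succeq-B(LA)B$, and (4) gives $|LA-Z|\le C$. Therefore
$$Lw\ge\operatorname{tr}(BZB\,LA)\ge c|Z|^2-C.$$
On the other hand,
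$$c|X|^2\le c|Q^{1/2}X|^2\le w=\operatorname{tr}\big(ZXB(A+I)^{-1}\big)\le C|Z||X|.$$
Hence $w\le C|Z|^2$, and the maximum principle gives $w\le C$.

Writing $z=\mathcal D\psi=(p,X)$, we have now shown that $|z|+|Dz|\le C$.

**Step seven: a linear estimate.** The operator $L$ is the weighted Laplacian of the complete metric $A$ with measure $e^{-V}$. Its Bakry–Émery tensor is $\frac14G+\frac12(D^2V+AQA)\succeq-CA$ (Klartag and Kolesnikov, 2016, Section 2). The reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) and step three then give
$$|\nabla P_th|^2\le C(1+t^{-1})P_t|h|^2.$$
By truncation this holds for smooth $h$ of polynomial growth. Summing over components extends it to tensors with the same constant.

Let $\mathsf Q\succeq0$ be a constant matrix acting on tensor components. Suppose $(L-\mathsf Q)w=F$, where $w$ and its derivatives have polynomial growth. For $\vartheta\ge1$, Dynkin's formula gives
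$$w=\int_0^\infty e^{-\vartheta^2t}e^{-t\mathsf Q}P_t(\vartheta^2w-F)\,dt.$$
We have $\|\mathsf Q^{1/2}e^{-t\mathsf Q}\|_{\rm op}\le t^{-1/2}$ and $\int_0^\infty e^{-\vartheta^2t}(1+t^{-1/2})\,dt\le C/\vartheta$. By Jensen's inequality,
$$|\nabla w|^2+|\mathsf Q^{1/2}w|^2\le C\,\mathcal R\big[(\vartheta|w|+\vartheta^{-1}|F|)^2\big],\tag{6}$$
where $\mathcal R$ is an average of $P_t$ against a probability measure in $t$.

**Step eight: part (b).** In this step a subscript $l$ denotes the Taylor coefficient $D^l/l!$. Expand the equation
$$\log\det A-\langle Qu,\xi\rangle-\tfrac12|p|^2+\Phi=\text{const}$$
to order $l\ge1$. Let $\mathsf Q$ be the sum of the actions of $Q$ on the $l$ tensor indices. We obtain $(L-\mathsf Q)\psi_l=F_l$, where
$$F_l=-\Phi_l+\operatorname{Sym}\Big[\tfrac12\sum_{i=1}^{l-1}\langle p_i,p_{l-i}\rangle+\sum_{k\ge2}\frac{(-1)^k}{k}\sum_{\substack{l_1+\dots+l_k=l\\ l_i\ge1}}\operatorname{tr}(BA_{l_1}\cdots BA_{l_k})\Big].$$
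A trace with at least two factors $A_{l_i}$ is bounded by $\|B\|_{\rm op}^k$ times the product of their Hilbert–Schmidt norms. Thus
$$|F_l|\le M^{l+1}+\sum_{k\ge2}C_1^k\sum_{\substack{l_1+\dots+l_k=l\\ l_i\ge1}}|z_{l_1}|\cdots|z_{l_k}|.\tag{7}$$

For $l\ge2$ we have
$$|A_l|=(l+1)|\nabla\psi_{l+1}|,\qquad |p_l|\le(l+1)|\mathsf Q^{1/2}\psi_{l+1}|,\qquad |\psi_{l+1}|\le\frac{|z_{l-1}|}{l(l+1)}.$$
Applying (6) to $\psi_{l+1}$ with $\vartheta=\Theta(l+1)$ gives, for every $\Theta\ge1$,
$$|z_l|^2\le C_2^2\,\mathcal R\big[(\Theta|z_{l-1}|+\Theta^{-1}|F_{l+1}|)^2\big].\tag{8}$$

We first check that $\zeta_l=\sup|z_l|$ is finite. This is known for $l\le1$. If it holds below $l$, then (7) gives $|F_{l+1}|\le C_l+C|z_l|$. For large $\Theta$, (8) yields $|z_l|^2\le C_l'+\frac12\mathcal R|z_l|^2$. Iterating, and using $\sup_tP_t|z_l|^2(u)<\infty$, gives $|z_l|^2\le2C_l'$.

Now put $Z_n(t)=\sum_{l=1}^n\zeta_lt^l$. For small $t>0$, choose $\Theta=1/(2C_2t)$ in (8). Take suprema, multiply by $t^l$, and sum over $2\le l\le n$. By (7), whenever $C_1Z_n\le\frac12$,
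$$Z_n\le\zeta_1t+\tfrac12Z_n+2C_2^2\Big(\sum_{l\ge3}M^{l+1}t^l+2C_1^2Z_n^2\Big).$$
Hence $Z_n\le C_3(t+Z_n^2)$ for $t\le c$ under this condition. Since $Z_n$ is continuous and $Z_n(0)=0$, it follows that $Z_n(t)\le2C_3t$ on an interval $[0,t_0]$, with $t_0$ depending only on $M$. Thus $\zeta_l\le Ct_0^{-l}$, which is the claim for $\mathcal D\psi$.

Finally, (1) gives $\mathcal L\psi=\log(d\nu/d\gamma)+\mathcal H(z)$, which is bounded. For $l\ge1$ its Taylor coefficient is $\langle\nabla\mathcal H(z),z_l\rangle+F_l$. Since $|\nabla\mathcal H(z)|\le C$, the bounds just proved give $|(\mathcal L\psi)_l|\le Ct_0^{-l}$. ∎

### A.2 Proof of Lemma 1

Let $P_d$ be the projection onto the first $d$ coordinates, and put $\xi^d=\nabla\psi^d\circ P_d$. These maps are uniformly Lipschitz and take values in the compact set $\{|h|_Q\le K\}$. By Arzelà–Ascoli, a subsequence converges pointwise to a map $\xi$.

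The map $S=I+\xi$ is cyclically monotone. By dominated convergence it sends $\nu$ to $\gamma$, so it is optimal (Ambrosio et al., 2008, Theorem 6.1.4).

The maps $I+s\xi^d$ and $S_s=I+s\xi$ are uniformly Lipschitz and strongly monotone. They are therefore bijective, and the inverses converge pointwise. Hence $T=S^{-1}$, and $v_t=-\xi\circ S_{1-t}^{-1}$ is the pointwise limit of the restricted fields.

In each dimension, the density (1) is bounded above and below. Thus $\nu\le C(S_s^{-1})_\#\gamma$, which gives $\nu_t\le C\gamma$. This inequality passes to the weak limit. ∎

### A.3 Proof of Lemma 2

Differentiating the Hermite expansion gives
$$\|F\|_K^2=\sum_\kappa W_\kappa|F_\kappa|^2,\qquad W_\kappa=\sum_{\kappa'\le\kappa}\binom{\kappa}{\kappa'}\frac{\lambda^{-\kappa'}}{K^{2|\kappa'|}\,|\kappa'|!}\ge1.$$

**Part (a).** Since $\lambda_i\le1$, for $1\le k\le|\kappa|$ we have
$$W_\kappa\ge\binom{|\kappa|}{k}\frac1{K^{2k}k!}\ge\Big(\frac{|\kappa|}{K^2k^2}\Big)^k.$$
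Taking $k=\lfloor\sqrt{|\kappa|}/(eK)\rfloor$ gives $W_\kappa\ge e^{2k}$. This also holds when $k=0$.

**Part (b).** It suffices to show $W_\kappa\ge c\epsilon^{-2}$ outside $\Lambda(\epsilon,K)$. If $|\kappa|>\ell^3$, this follows from the bound just proved.

Otherwise, there is $\kappa'\le\kappa$ supported on high indices with $|\kappa'|\le\ell$ and $w^{\kappa'}\le\epsilon^2$. Indeed, take the whole high part of $\kappa$ if its length is at most $\ell$, and any portion of length $\ell$ if not. Then
$$K^{2|\kappa'|}\,|\kappa'|!\,\lambda^{\kappa'}\le w^{\kappa'}\le\epsilon^2.$$

**Part (c).** At most $C\ell^{1/\alpha}$ indices are not high. They contribute at most $(\ell^3+1)^{C\ell^{1/\alpha}}=e^{o(\ell)}$ choices. For $1/\alpha<q'<\min(q,1)$, the number of possible high parts is at most
$$\epsilon^{-2q'}\prod_{i\text{ high}}(1-w_i^{q'})^{-1}\le\epsilon^{-2q'}e^{C\ell^{q'}}.$$
The product of the two counts is at most $C_q\epsilon^{-2q}$. ∎

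## B Proofs: Section 5

We prove Theorem 1. The algorithm uses finitely many coordinates, so its output is the same for all sufficiently large restrictions of the problem. Also $f\circ P_d\to f$ in $L^2(\gamma)$. By Lemma 1, it suffices to prove the $L^2(\gamma)$ bound in finite dimensions. Since $|\hat v_t-v_t|\le2K$, we may assume that $\epsilon$ is small.

**Step one: the exact fixed point.** Let $z^\star=\mathcal D\psi$ and $\theta^\star_\kappa=-(\mathcal L\psi)_\kappa$. Then $z^\star=\sum_{\kappa\ne0}\theta^\star_\kappa E_\kappa$. Extend $\theta$ by zero outside $\Lambda$. Orthonormality, Proposition 1 and Lemma 2 give
$$\|\mathcal D\psi_\theta-z^\star\|=|\theta-\theta^\star|,\qquad \sum_{\kappa\notin\Lambda}|\theta^\star_\kappa|^2\le C\epsilon^2.$$

We have $\nabla\mathcal H(p,X)=(p,I-(I+X)^{-1})$. Hence every polynomial $w$ satisfies
$$-\mathcal Lw+\langle\nabla\mathcal H(z^\star),\mathcal Dw\rangle=-Lw.$$
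The divergence form of $L$ gives $\int Lw\,d\nu=0$. Taking $w=H_\kappa/q_\kappa$, we find
$$\theta^\star_\kappa=\int\Big[\big\langle z^\star-\tau f\,\nabla\mathcal H(z^\star),E_\kappa\big\rangle-\tau fH_\kappa\Big]d\gamma.\tag{9}$$

**Step two: contraction.** The map $\Pi$ is a composition of two projections onto convex sets, so it is nonexpansive. It takes values in $\mathcal K$ and fixes $z^\star(u)$.

On the convex set $\mathcal K$, the Hessian of $\mathcal H$ lies between $(1+K)^{-2}I$ and $K^2I$, and $|\nabla\mathcal H|\le C$. Since $e^{-M}\le f\le e^M$, the map $z\mapsto z-\tau f(u)\nabla\mathcal H(z)$ is $\rho$-Lipschitz on $\mathcal K$, where
$$\rho=1-\tau e^{-M}(1+K)^{-2}<1.$$

Let $\theta^+$ be the result of one step. Subtract (9) from the conditional mean of (2), and apply Bessel's inequality to $(E_\kappa)$ and to $(H_\kappa)$. This gives
$$\big|\mathbb E[\theta^+\mid\theta]-\theta^\star\mathbf 1_\Lambda\big|\le\rho|\theta-\theta^\star|+C\|\hat f-f\|.$$
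Because of clipping, each summand in (2) is bounded by $C(|E_\kappa|+|H_\kappa|)$. The total conditional variance is therefore at most $CN/m\le C\epsilon^2$.

Using $(\rho x+x')^2\le\rho x^2+x'^2/(1-\rho)$, and adding the coefficients outside $\Lambda$, we obtain
$$\mathbb E\big[|\theta^+-\theta^\star|^2\mid\theta\big]\le\rho|\theta-\theta^\star|^2+C\big(\|\hat f-f\|^2+\epsilon^2\big).$$
After $\ell^2$ steps,
$$\mathbb E|\theta-\theta^\star|^2\le C\big(\|\hat f-f\|^2+\epsilon^2\big).\tag{10}$$

**Step three: accuracy on small balls.** Put $r=\ell^{-3/2}$, and define
$$F=Q^{1/2}(\nabla\psi_\theta-\nabla\psi),\qquad F^\#(u)=\sup_{|h|_Q\le r}|F(u+h)|.$$
For $r<1/K$, the Taylor series of $F$ converges on these balls. In the variables $u_i/\sqrt{\lambda_i}$, the $k$th derivative of $F$ has squared $L^2$ norm at most $\sum_\kappa|\kappa|^k|F_\kappa|^2$. Since $x^k/k!\le2^{-k}e^{2x}$,
$$\|F^\#\|\le\sum_{k\ge0}\frac{r^k}{k!}\Big(\sum_\kappa|\kappa|^k|F_\kappa|^2\Big)^{1/2}\le2\Big(\sum_\kappa e^{4r\sqrt{|\kappa|}}|F_\kappa|^2\Big)^{1/2}.$$
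For $|\kappa|\le\ell^3$ the weight is at most $e^4$. For $|\kappa|>\ell^3$, only $Q^{1/2}\nabla\psi$ contributes, and Lemma 2(a) bounds this part of the sum by $Ce^{-c\ell^{3/2}}$. Thus
$$\|F^\#\|^2\le C\big(|\theta-\theta^\star|^2+\epsilon^2\big).\tag{11}$$

**Step four: inversion.** Put $x_j^\star=S_{s_j}^{-1}(x)$ and $\mathcal E(x)=\max_jF^\#(x_j^\star)$. There are at most $J+1$ distinct values of $s_j$, and the densities (1) are bounded. Hence
$$\|\mathcal E\|^2\le CJ\|F^\#\|^2.\tag{12}$$

The exact update $\mathcal U_j(w)=w-K^{-1}(S_{s_j}(w)-x)$ fixes $x_j^\star$. By Proposition 1(a), it is $(1-K^{-2})$-Lipschitz in $|\cdot|$. By the bound on $Q^{1/2}D^2\psi$,
$$|\mathcal U_jw-\mathcal U_jw'|_Q\le(1-K^{-1})|w-w'|_Q+C|w-w'|.$$
So $\mathcal U_j$ contracts, by a fixed factor $\rho'<1$, the norm $|h|_*=|h|_Q+C'|h|$ for a suitable $C'$. This norm is equivalent to $|\cdot|_Q$.

Differentiating $w+s\nabla\psi(w)=x$ in $s$, and using the same two bounds, gives $|x^\star_{j+1}-x^\star_j|_*\le C/J$ for $j<J$. For $j\ge J$ the difference is zero.

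Let $\Delta_j=|x_j-x_j^\star|_*$, so that $\Delta_0=0$. As long as $\Delta_j\le r$,
$$\Delta_{j+1}\le\rho'\Delta_j+C\mathcal E+CJ^{-1}\mathbf 1_{\{j<J\}}.$$
Note that $J^{-1}=o(r)$. If $\mathcal E\le cr$, induction gives $\Delta_j\le r$ for all $j$, and $\Delta_{2J}\le C\mathcal E+\rho'^J$. In that case $|\hat v_t-v_t|\le C(\mathcal E+\epsilon)$. Otherwise, $|\hat v_t-v_t|\le2K\le C\mathcal E/r$. In both cases,
$$|\hat v_t-v_t|^2\le C(r^{-2}\mathcal E^2+\epsilon^2).$$
Since $Jr^{-2}=\ell^5$, the error bound follows from (10), (11) and (12).

**Step five: cost.** By Lemma 2, $N\le\epsilon^{-2/\alpha-o(1)}$. The set $\Lambda\cup\{0\}$ is downward closed. It therefore involves at most $N$ coordinates, and can be listed in $N^2\ell^{O(1)}$ operations.

Each $E_\kappa(u)$ has $\ell^{O(1)}$ nonzero entries. One sample in (2) thus costs one evaluation of $\hat f$ and $O(N^3)+N\ell^{O(1)}$ operations. There are $\ell^2m$ samples in total. Finally, (3) costs $N\ell^{O(1)}$ operations. ∎

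## C Proofs: Section 6

### C.1 Proof of Theorem 2

By the Cameron–Martin formula, the joint law has density $f=e^{-\Phi}$ with respect to $\gamma_Y\otimes\gamma$, where
$$\Phi(y,u)=\tfrac12|g(u)|^2-\langle y,g(u)\rangle.$$
For $y\in Y_R$, Cauchy–Schwarz and the Leibniz rule show that $\Phi(y,\cdot)$ is $M'$-analytic, with $M'$ depending only on $M$ and $R$. In particular, $c\le d\mu/d\gamma_Y\le C$ on $Y_R$.

By Lemma 2(c), for every $q>1/a$ the number of estimated coefficients is at most
$$\sum_jC_q\epsilon_j^{-2q}\le C_q'\epsilon^{-2q}.$$
Each estimate is unbiased, with variance at most $n^{-1}\int(1+g_j^2)H_\kappa^2\,d\gamma\le C/n$. By Lemma 2(b), or trivially when $\epsilon_j\ge1$, the omitted coefficients contribute at most
$$C\sum_j\epsilon_j^2\|g_j\|_{2M}^2\le C\epsilon^2.$$
Projection onto the ball of radius $M$ does not increase the error. Hence
$$\mathbb E\|\hat g-g\|^2\le C\epsilon^2+\epsilon^{-2/a-o(1)}/n=n^{-a/(a+1)+o(1)}.$$

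The map $h\mapsto\exp(\langle y,h\rangle-|h|^2/2)$ is Lipschitz from bounded subsets of $\ell^2$ to $L^2(\gamma_Y)$. Therefore
$$\int\|\hat f(y,\cdot)-f(y,\cdot)\|^2\,d\gamma_Y(y)\le C\|\hat g-g\|^2.$$
Applying Theorem 1 for each $y\in Y_R$ and integrating gives the error bound.

Computing the coefficients costs $n\epsilon^{-2/a-o(1)}$ operations. One evaluation of $\hat f$ or $\hat v_t$ costs at most $\epsilon^{-2/a-o(1)}=n^{1/(a+1)+o(1)}$. The solver costs at most $n^{(a+4)/(a+1)+o(1)}$. Since $a>1$, the stated bounds follow. ∎

### C.2 Proof of Theorem 3

Since $\mu$ and $\gamma_Y$ are comparable on $Y_R$, we may use the fixed metric $(\int_{Y_R}W_2^2\,d\gamma_Y)^{1/2}$.

We apply Fano's inequality in the following form. Suppose there are $e^h\ge16$ hypotheses at pairwise distance at least $2\Delta$, and their sample laws have pairwise Kullback–Leibler divergence at most $h/4$. Then the minimax squared risk is at least $\Delta^2/2$. In our model the divergence is $\frac n2\|g-g'\|^2$.

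We need two further facts. First, for $y\in Y_R$ and bounded $F$,
$$\int F\,d(\nu^y-\nu'^y)=\int_0^1\operatorname{Cov}_s(F,\Phi'-\Phi)\,ds.\tag{13}$$
The covariance is taken under the measure proportional to $e^{-s\Phi-(1-s)\Phi'}\gamma$, which is comparable to $\gamma$.

Second, $\gamma_Y(Y_R)>0$. So there is $c_1>0$ such that, for every unit $e\in\ell^2$,
$$\gamma_Y\{y\in Y_R:\ |\langle y,e\rangle|\ge c_1\}\ge\tfrac12\gamma_Y(Y_R).\tag{14}$$

**Step one: the exponent $\beta$.** Choose $e^{cm}$ vectors $\omega\in\{\pm1\}^m$ at pairwise Hamming distance at least $m/4$. Put
$$g^\omega(u)=\delta\sin(u_1)\,\omega,\qquad \delta=c_0m^{-(\beta+1)/2},\qquad m=\lceil n^{1/(\beta+1)}\rceil.$$
For small $c_0$, these maps lie in $\mathcal G$ and satisfy the divergence condition.

Here $\Phi^{\omega'}-\Phi^\omega=\delta\langle y,\omega-\omega'\rangle\sin u_1$. Apply (13) to the 1-Lipschitz function $F=\sin u_1$. This gives
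$$W_2(\nu_\omega^y,\nu_{\omega'}^y)\ge c\delta|\langle y,\omega-\omega'\rangle|.$$
By (14), the squared separation is at least $c\delta^2m\ge cn^{-\beta/(\beta+1)}$.

**Step two: hypotheses for the exponent $\alpha$.** Fix $k\ge2$. Constants may now depend on $k$. Let $I_p=\{pm+1,\dots,(p+1)m\}$ for $1\le p\le k$. For a sign tensor $\omega\in\{\pm1\}^{m^k}$, viewed as a multilinear form, put
$$F_\omega(u)=\omega[\sin u_{I_1},\dots,\sin u_{I_k}],$$
where the sine acts coordinatewise.

By Hoeffding's inequality and a net argument, at least half of all sign tensors have multilinear operator norm at most $C\sqrt m$. A Hamming ball of radius $m^k/4$ contains at most a fraction $e^{-m^k/8}$ of all tensors. For large $m$, we can thus select $e^{cm^k}$ tensors with this norm bound and pairwise distance at least $m^k/4$.

In $D^lF_\omega$ there are $k^l$ ways to assign the derivatives to blocks. An assignment meeting $j$ blocks produces at most $m^j$ nonzero entries, each at most $C\sqrt m\,m^{(k-j)/2}$ in absolute value. Hence
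$$|D^lF_\omega|^2\le Ck^lm^{k+1}.$$
It follows that $g^\omega=(\delta F_\omega,0,0,\dots)$ lies in $\mathcal G$ for $\delta=c_0m^{-(k+1)/2}$ and small $c_0$.

Let $F=F_\omega-F_{\omega'}$ for two distinct selected tensors. The products of sines are centered and orthogonal, so $F$ is centered and
$$\|F\|^2\asymp m^{k(1-\alpha)}.$$
The divergence condition holds for $m=\lceil n^{1/(k(\alpha+1)+1)}\rceil$ and small $c_0$.

**Step three: separation.** We have
$$\Phi^{\omega'}-\Phi^\omega=\delta F\Big(y_1-\tfrac\delta2(F_\omega+F_{\omega'})\Big),\qquad |\delta F_\omega|\le Cc_0.$$
Take $y\in Y_R$ with $|y_1|\ge c_1$. For small $c_0$, (13) gives
$$\Big|\int F\,d(\nu_\omega^y-\nu^y_{\omega'})\Big|\ge c\delta\|F\|^2.$$

Let $P$ be the projection onto the $k$ blocks. Then $|\nabla F(u)|\le C\sqrt m\,|Pu|^{k-1}$. Both posteriors are at most $C\gamma$, and $|Pu|^{2k-2}$ is convex. Along the linear interpolation of an optimal coupling, the mean of $|\nabla F|^2$ is therefore at most
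$$Cm^{1+(1-\alpha)(k-1)}\le Cm^\alpha\|F\|^2.$$
Integrating $\nabla F$ along this interpolation and applying Cauchy–Schwarz gives
$$W_2^2(\nu_\omega^y,\nu_{\omega'}^y)\ge c\delta^2\|F\|^2m^{-\alpha}\ge c\,m^{-(k\alpha+\alpha+1)}.$$

By (14) and Fano's inequality, the minimax risk is at least
$$c\,n^{-\frac{k\alpha+\alpha+1}{k(\alpha+1)+1}}.$$
The exponent tends to $\alpha/(\alpha+1)$ as $k\to\infty$. Together with step one, this proves the theorem. ∎

### C.3 Proof of Proposition 2

Put $Pu=(u_i/\sqrt{\lambda_i})_{m<i\le2m}$ and $x_t=Pu_t$. Both $x_0$ and $x_1$ are standard Gaussian vectors in $\mathbb R^m$. Moreover, $x_1$ is one of $b$ standard Gaussian vectors that are jointly independent of $x_0$. Bounding by the maximum over the batch gives
$$\mathbb E|\langle x_0,x_1\rangle|\le\sqrt{2m\log2b}.$$
Since $\mathbb E\big||x_i|^2-m\big|\le\sqrt{2m}$ for $i=0,1$, it follows that
$$\mathbb E\big|\langle x_t,x_1-x_0\rangle-(2t-1)m\big|\le C\sqrt{m\log2b}.$$

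The event $\mathcal A=\{y_t\in Y_R\}$ contains $\{y_0,y_1\in Y_R\}$, so it has probability at least $1/2$. Conditioning on $(y_t,u_t)$ gives, for $t\le1/4$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\langle x_t,P\bar v_t\rangle\big]\le-\tfrac m4+C\sqrt{m\log2b}.$$

On $\mathcal A$, Lemma 1 gives $|Pv_t|\le C$. Also $\mathbb E|x_t|^2\le m$. Taking $m=\lceil C'\log2b\rceil$ with $C'$ large, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal A}\langle x_t,P(v_t-\bar v_t)\rangle\big]\ge\tfrac m8.$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal A}|P(v_t-\bar v_t)|^2]\ge m/64$. Finally, $|h|^2\ge\lambda_{2m}|Ph|^2$ for $h\in U$, so the error is at least $m\lambda_{2m}/64\ge c(\log2b)^{1-\alpha}$. ∎
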